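# Stages for Blocks: An Arithmetic Kakeya Staircase for Model Condensation in Large Elastic Pipelines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Elastic pipeline systems such as DynPipe condense a neural network into blocks, so that a new partition can be found quickly when GPUs slow down or are preempted. This article asks how many blocks are needed. We assume a finely divisible model whose blocks are fixed in advance, and between $N/2$ and $N$ GPUs with speeds within a factor of two. The compute bottleneck must stay within $1+\epsilon$ of ideal, using on average at most $\sigma$ freely placed stages per GPU. This takes $\Theta(N/\epsilon)$ blocks if they are equal. For every fixed $\sigma>1$, and $N$ at least a polynomial in $1/\epsilon$, we determine the optimum up to a factor $O(\log(1/\epsilon))$. It is $N$ times the size of the smallest set of integers containing a $k$-term arithmetic progression of every difference up to $1/\epsilon$, where $k=\lceil\sigma/(2\sigma-2)\rceil$. The optimum is therefore $\Theta(N)$ for $\sigma\ge2$, is $\Theta(N/\sqrt\epsilon)$ for $4/3\le\sigma<2$, and always beats equal blocks by a power of $\epsilon$. That power vanishes as $\sigma\to1$ if and only if the arithmetic Kakeya conjecture holds. For $\sigma=1$, identical GPUs and $N\ge4/\epsilon$, we prove a lower bound of $\Omega(N\epsilon^{-0.5969})$ and beat equal blocks by a factor $(\log(1/\epsilon))^{1-o(1)}$.**

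***Index Terms*—Pipelined training, model condensation, preemption, lower bounds, arithmetic Kakeya conjecture.**

## I. Introduction

Large deep neural networks (DNNs) are commonly trained by cutting their layers into stages and streaming minibatches through them [2]. The busiest GPU limits the throughput. On shared clusters and spot instances, the number and speeds of the GPUs change during training, so the cuts must be chosen repeatedly.

DynPipe [1] makes this affordable through *model condensation*. It merges consecutive layers into blocks and considers only cuts between blocks. Its authors describe the resulting loss as negligible but do not bound it. Varuna [3] likewise fixes candidate cut points once and regroups them as GPUs come and go.

This study determines how far condensation can be improved. Two resources are involved. Blocks set the size of the search space. Stages add communication, and the staleness term in DynPipe's convergence bound is cubic in their number. Placing several stages on one GPU can improve balance [4], [5], so we treat the stage count as a budget.

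Two difficulties arise. First, one set of cuts must serve every environment, and unequal blocks can share cuts between environments in ways that simple counting misses. Second, a stage ends where the next begins. A good local arrangement of cuts is useful only if it can be joined to the next one without wasting capacity.

Our contributions are as follows.

- **An optimal trade-off.** For each budget $\sigma>1$ and sufficiently large clusters, we give upper and lower bounds on the number of blocks that agree up to a logarithm. The exponent of $1/\epsilon$ forms a staircase that can step only at $\sigma=2,\frac43,\frac65,\frac87,\dots$ (Theorem 1).
- **An equivalence.** The heights of the staircase are exactly the arithmetic Kakeya exponents. Any fixed fraction of spare stages gives a polynomial saving. The exponent of that saving tends to zero with the fraction exactly when a conjecture of Katz and Tao holds (Corollary 1).
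- **Bounds without spare stages.** Under preemption of identical GPUs, we prove a lower bound that also allows bounded intra-stage parallelism, as in DynPipe. We also construct blocks that save almost a logarithmic factor, which is essentially optimal for plans with equal stages (Theorem 2).

The results are asymptotic and concern compute balance. We do not determine the exponent at $\sigma=1$ unconditionally.

## II. Background and Motivation

We first define the problem and the additive quantities that govern it, and then examine equal blocks.

### A. Re-Partition of a Condensed Model

Throughout, $\epsilon=1/m$ for an integer $m\ge2$.

*Assumption 1 (Divisible Model):* The model is the interval $[0,1]$, with length measuring work per minibatch. A *condensation* is a finite set of cuts $\mathcal C\subset[0,1]$ containing $0$ and $1$. It has $|\mathcal C|-1$ blocks.

*Assumption 2 (Changing Environment):* An *environment* has $n\in[N/2,N]$ GPUs with speeds $v_1,\dots,v_n\in[1/2,1]$, taking at most $q$ distinct values. The case $q=1$ is pure preemption.

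*Assumption 3 (Fixed Blocks, Free Placement):* The condensation is chosen before the environment. A *plan* is chosen afterwards. It selects cuts $0=c_0<\dots<c_S=1$ from $\mathcal C$ and assigns each *stage* $[c_{s-1},c_s]$ to any one GPU.

The *load* of a GPU is the total length of its stages. The *fair share* of GPU $i$ is $v_i/\sum_jv_j$. A plan is *balanced* if no load exceeds $1+\epsilon$ times the fair share. Let $B_q(N,m,\sigma)$ be the least number of blocks for which every environment has a balanced plan with $S\le\sigma n$.

DynPipe derives its blocks from the layer profile. They are fixed in the sense of Assumption 3 whenever preemption leaves that profile unchanged.

Our lower bounds also hold for indivisible layers, which only restrict $\mathcal C$. Our constructions put at most two stages on a GPU. If each layer has length at most $\epsilon/N$, rounding their cuts to layer boundaries turns $\epsilon$ into at most $5\epsilon$.

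### B. Arithmetic Kakeya Sets

Let $F_k(m)$ be the least size of a set of integers containing a $k$-term arithmetic progression of each difference $1,\dots,m$. Let $F'_k(m)\le F_k(m)$ be the least size when any $m$ distinct positive differences are allowed. Taking sets $A_1+m_1A_2$ and unions of dilates, respectively, gives

$$F_k(m_1m_2)\le F_k(m_1)F_k(m_2),\qquad F'_k(jm)\le jF'_k(m).\tag{1}$$

Hence $\alpha_k=\lim_{m\to\infty}\ln F_k(m)/\ln m$ exists. It is nondecreasing in $k$, with a limit $\alpha_\infty\le1$.

Clearly $F_1=F'_1=1$. Both $F_2(m)$ and $F'_2(m)$ are $\Theta(\sqrt m)$. The lower bound counts pairs, and the upper bound uses $\{1-s,\dots,0\}\cup\{s,2s,\dots,s^2\}$ with $s=\lceil\sqrt m\rceil$.

We use three published results.

- **(K1)** $F_k(m)=O(k^3\ln m)\cdot F'_k(m)$ [6, Prop. 2.1].
- **(K2)** $\alpha_k\le1-c/\ln\ln k$ for an absolute $c>0$ and all large $k$ [6, Thm. 1.2]. In particular, every $\alpha_k<1$.
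- **(K3)** The sum-difference estimates of Katz and Tao give $\alpha_3\ge6/11$ [7] and $\alpha_\infty\ge1/1.67513\ldots>0.5969$ [8]. See [6, Secs. 1–2] for the translation to progressions.

The *arithmetic Kakeya conjecture* states that $\alpha_\infty=1$. To our knowledge it is open. It implies that Besicovitch sets have full upper Minkowski dimension in every dimension [6].

### C. Motivation

*1) Equal Blocks Are Expensive:* Every fair share is at least $1/(2N)$, so $2Nm$ equal blocks suffice with one stage per GPU. When $N\ge4m$, no stage budget improves this by more than a constant factor.

To see this, take $B$ equal blocks and put $b=\lceil B/N\rceil$. Balance on $N$ identical GPUs gives $B/b\ge N/(1+\epsilon)$. The largest $n$ with $nb<B$ therefore lies in $[N/2,N]$. Among $n$ GPUs one holds at least $b+1$ blocks, so

$$(b+1)n\le(1+\epsilon)B\le(1+\epsilon)b(n+1).$$

Since $1/n\le\epsilon/2$, we get $1/b\le2\epsilon$, and hence $B\ge Nm/3$.

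*2) Balance Forces Progressions:* On $n$ identical GPUs, most loads are close to $1/n$. The cuts between consecutive single-stage GPUs thus form an approximate progression of difference $1/n$. A condensation must contain such progressions for every $n$. Spare stages can interrupt them, and the budget determines how short they can be made.

## III. Condensation With Spare Stages

This section states the trade-off and describes the construction. The lower and upper bounds are proved in Appendices A and B.

### A. Block Requirement

*Theorem 1:* Fix $\sigma>1$ and let $k=\lceil\sigma/(2\sigma-2)\rceil$. There are positive constants $c_1,c_2,c_3$, depending only on $\sigma$, such that under Assumptions 1–3,

$$c_1NF'_k(m)\le B_q(N,m,\sigma)\le c_2NF_k(m)\tag{2}$$

whenever $m\ge c_3$ and $N/\ln N\ge c_3\min\{q,m\}\,m^2$. The lower bound needs only $m\ge c_3$ and $N\ge4m$.

By (K1), the two sides differ by a factor $O(\ln m)$. For $k\le2$ they differ by a constant. The lower bound uses only preemption, while the upper bound covers all speeds in $[1/2,1]$ once $N/\ln N\ge c_3m^3$.

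TABLE I
Optimal Number of Blocks Under the Conditions of Theorem 1

| Stages per GPU | $k$ | Blocks |
|---|---|---|
| $\sigma\ge2$ | 1 | $\Theta(N)$ |
| $\frac43\le\sigma<2$ | 2 | $\Theta(N\epsilon^{-1/2})$ |
| $\frac65\le\sigma<\frac43$ | 3 | $N\epsilon^{-\alpha_3+o(1)}$, with $\alpha_3\ge\frac6{11}$ |
| $\frac{2k}{2k-1}\le\sigma<\frac{2k-2}{2k-3}$ | $k\ge2$ | $N\epsilon^{-\alpha_k+o(1)}$ |

*Corollary 1:* Under the conditions of Theorem 1, $B_q(N,m,\sigma)=Nm^{e(\sigma)+o(1)}$ as $m\to\infty$, where $e(\sigma)=\alpha_k$. This exponent has the following properties.

1. It is less than $1$ for every $\sigma>1$.
2. It jumps at $\sigma=2$ and at $\sigma=4/3$, and exceeds $0.5969$ for $\sigma$ close enough to $1$.
3. It tends to $1$ as $\sigma\downarrow1$ if and only if the arithmetic Kakeya conjecture holds.

The corollary follows from (2) and (K1)–(K3), because $k\to\infty$ as $\sigma\downarrow1$.

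### B. Cut Placement

Put $P=2m+1$ and rescale the model to $[0,T]$, where $T=6PN$. Every fair share now lies in $[3P,24P]$.

Give each GPU a *capacity*: an even integer between $1+\epsilon/2$ and $1+\epsilon$ times its fair share. One exists because this range has length at least $3P/(2m)>2$. Capacities lie in $[3P,48P]$ and sum to at least $(1+\epsilon/2)T$. Any plan that respects them is balanced.

Let $A$ be a set of $F_k(48P)$ integers containing a progression $a_d,a_d+d,\dots,a_d+(k-1)d$ for each $d\le48P$. Draw independent uniform shifts $s_0,s_1,\dots$ modulo $P$, and define

$$\mathcal C_w=(s_w+A+P\mathbb Z)\cap[wP,(w+49k)P),\qquad \mathcal C=\{0,T\}\cup\Big((0,T)\cap\bigcup_{w\ge0}\mathcal C_w\Big).$$

Only $w<6N$ contributes, and $|\mathcal C_w|\le49k|A|$. Since $48P\le144m$, (1) gives

$$|\mathcal C|\le2+294k\,F_k(144)\,NF_k(m).\tag{3}$$

### C. Re-Partition Plan

Algorithm 1 works in rounds. Each round lays a short *filler* stage to reach the start of a progression, followed by $k-1$ stages of exactly one capacity each.

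The random shifts make filler lengths symmetric about half a capacity, for every capacity. Almost all fillers can therefore be paired on shared GPUs. A round spends $k$ stages and about $k-\frac12$ GPUs, which explains the thresholds $2k/(2k-1)$.

**Algorithm 1: Re-Partition With Paired Fillers.**

```
Require: GPU capacities, shifts s_w, first terms a_d
 1: x ← 0
 2: for each class of g GPUs with equal capacity d, while x < T do
 3:   t ← ⌈6√(g ln N)⌉;  r ← max{0, ⌊(g − t)/(k − 1/2)⌋}
 4:   for i = 1, …, r do
 5:     w ← ⌊x/P⌋
 6:     choose ζ_i ∈ {−m, …, m} with x + d/2 + ζ_i ≡ s_w + a_d (mod P)
 7:     append a filler of length d/2 + ζ_i, then k − 1 stages of length d
 8:     x ← x + (k − 1/2)d + ζ_i
 9:   give each stage of length d its own GPU of the class
10:   pack the fillers, at most two per GPU            ▷ Appendix B
11: discard everything beyond T
```

## IV. Condensation Without Spare Stages

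DynPipe gives each GPU one stage, but may spread a stage over the GPUs of one machine. To cover this, define an *$R$-replicated plan* on $n$ identical GPUs as one that gives stage $s$ its own group of $r_s\le R$ GPUs. It is balanced if each stage has length at most $(1+\epsilon)r_s/n$.

Call a plan *even* if it has no replication, puts at most one stage on each GPU, and gives all stages but the last the same length. The next result is proved in Appendices A and C.

*Theorem 2:* Let $q=1$ and $N\ge4m$.

1. Fix $R\ge1$ and $k\ge2$, and let $m$ be large in terms of them. A condensation with a balanced $R$-replicated plan in every environment has $\Omega_{k,R}(NF'_k(m))$ blocks. Likewise, $B_1(N,m,1)=\Omega_k(NF'_k(m))$.
2. Some condensation with at most $Nm/(\ln m)^{1-o(1)}$ blocks has a balanced even plan in every environment. The $o(1)$ term tends to zero as $m\to\infty$, uniformly in $N$.
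3. If $m$ is large and $N\ge4m\ln m$, every condensation with a balanced even plan in every environment has $\Omega(Nm/\ln m)$ blocks.

With (K1) and (K3), part 1 shows that any rule for choosing fixed blocks needs $\Omega_R(N\epsilon^{-0.5969})$ of them. If the arithmetic Kakeya conjecture holds, it needs $N\epsilon^{-1+o(1)}$. A polynomial saving without spare stages would thus refute the conjecture. Part 2 shows that the order $N/\epsilon$ can nevertheless be beaten.

*Remark:* Algorithm 1 relies on fillers to restart its progressions. We therefore claim no converse at $\sigma=1$: a counterexample to the conjecture need not give a polynomial saving there.

## V. Related Work

*Pipeline Partitioning:* Chain partitioning algorithms [9], pipeline planners [2] and per-instance lower bounds [10] take both the admissible cuts and the machines as input. DynPipe [1] and Varuna [3] restrict the cuts to simplify re-partition. We know of no earlier bound on the fewest cuts serving all environments, beyond the elementary one for equal blocks.

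*Scheduling for Unknown Machines:* The closest theoretical model is due to Stein and Zhong [11] and Eberle et al. [12]. They group jobs into bags before learning the number or speeds of the machines. With one bag per potential machine, they obtain constant approximation ratios. Their bags are unordered, so there is no stage budget. We vary the number of blocks to reach ratio $1+\epsilon$, and the order of the layers is what creates the progressions.

*Additive and Multiplicative Tools:* We take the functions $F_k,F'_k$ and the estimates (K1)–(K3) from [6], [7], [8], and do not improve them. Pairing symmetrically distributed items is a classical device in stochastic bin packing [13]. Appendix C builds on Erdős's observation that entries of a multiplication table have unusually many prime factors [14]. The ordinary table saves only a factor $(\ln m)^{0.086\ldots+o(1)}$ [15]. We raise the exponent to $1$ by using stage lengths with many prime factors.

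## VI. Conclusion

For large clusters and every stage budget $\sigma>1$, the optimal condensation uses as many blocks per GPU as an arithmetic Kakeya set has points, up to a logarithmic factor. The budget fixes the length of the progressions exactly. One third more stages reduce the block count from order $N/\epsilon$ for equal blocks to order $N/\sqrt\epsilon$, and twice as many stages remove the dependence on $\epsilon$. The exponent at $\sigma=1$ and the optimum for small clusters remain open.

## Appendix A: Lower Bounds

*Lemma 1:* Fix integers $k\ge2$ and $\Lambda\ge1$, and let $N\ge4m$. Define zones $Z_i=[i/N,(i+\Lambda)/N)$ for $0\le i<N$. Suppose that for every $n\in[N/2,N]$, at least $N/\Lambda$ zones contain cuts $x_0,\dots,x_{k-1}$ with

$$|x_j-x_0-jt/n|\le\frac{\Lambda}{mN}\qquad(0\le j<k)\tag{4}$$

for some integer $t\in[1,\Lambda]$, which may depend on $n$ and the zone. Then $|\mathcal C|=\Omega_{k,\Lambda}(NF'_k(m))$.

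*Proof:* As $n$ decreases from $N$ to $\lceil N/2\rceil$, the number $mN/n$ rises from $m$ to more than $2m-1$, in steps of at most $4m/N\le1$. For each $d\in\{m,\dots,2m-1\}$ we can thus fix an $n$ with $\lfloor mN/n\rfloor=d$.

Say that a zone *serves* $d$ if it satisfies (4) for this $n$. There are at least $mN/\Lambda$ serving pairs. Hence at least $N/(2\Lambda)$ zones each serve at least $m/(2\Lambda)$ values.

Fix such a zone $Z$, and put $\phi(x)=\lfloor mNx\rfloor$ and $E=1+k\Lambda$. By (4),

$$|\phi(x_j)-\phi(x_0)-jtd|\le E.$$

So $\phi(\mathcal C\cap Z)+\{-E,\dots,E\}$ contains an exact $k$-term progression of difference $td$ for each served $d$. A given difference arises from at most $\Lambda$ values of $d$, so there are at least $m/(2\Lambda^2)$ distinct differences. By (1),

$$(2E+1)\,|\mathcal C\cap Z|\ge F'_k(m)/(2\Lambda^2).$$

Sum over these zones, noting that each cut lies in at most $\Lambda$ zones. ∎

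*Lower Bound in Theorem 1:* We use only identical GPUs. If $k=1$, balance on $N$ GPUs bounds every block by $(1+\epsilon)/N$, so there are at least $N/2$ blocks.

Let $k\ge2$. The definition of $k$ gives

$$\Delta:=2k-2-(2k-3)\sigma\in(0,1].$$

Put $\theta=\Delta/(4k)$, assume $m\ge2/\theta$, and take a balanced plan on $n$ GPUs with $S\le\sigma n$.

The *deficit* of a GPU is $(1+\epsilon)/n$ minus its load. Deficits are nonnegative and sum to $\epsilon$. So at least $(1-\theta)n$ GPUs have deficit at most $\epsilon/(\theta n)$. Call these GPUs *full*. Their loads are within $2/(\theta mN)$ of $1/n$ and lie in $[1/(2N),4/N]$.

Call a stage *good* if it is the only stage of a full GPU, and let $G$ be the number of good stages. Every other full GPU has at least two stages, so

$$G\ge2(1-\theta)n-S.$$

Each of the $S-G$ remaining stages belongs to at most $k-1$ strings of $k-1$ consecutive stages. The number of such strings consisting only of good stages is therefore at least

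$$\begin{aligned}S-k+2-(k-1)(S-G)&\ge2(k-1)(1-\theta)n-(2k-3)S-k\\&\ge\Delta n/2-k\ \ge\ \Delta n/4.\end{aligned}$$

Their left endpoints $x_0$ are at least $1/(2N)$ apart, so $\lfloor Nx_0\rfloor$ takes at least $\Delta N/16$ values. For $\Lambda=\lceil\max\{16/\Delta,2k/\theta\}\rceil$, the $k$ cuts of each string lie in $Z_{\lfloor Nx_0\rfloor}$ and satisfy (4) with $t=1$. Lemma 1 applies. ∎

*Proof of Theorem 2, Part 1:* For $\sigma=1$ we have $\Delta=1$ for every $k\ge2$, so the preceding proof bounds $B_1(N,m,1)$.

For replicated plans, choose $h=h(k,R)$ such that every increasing sequence of $h+1$ integers with gaps at most $R$ contains a $k$-term progression. Such an $h$ exists by van der Waerden's theorem [16], coloring each integer by its distance to the next term. Put $\theta=1/(4Rh)$.

The stage deficits, $(1+\epsilon)r_s/n$ minus the stage length, are nonnegative and sum to at most $\epsilon$. Call a stage good if its deficit is at most $\epsilon/(\theta n)$. At most $\theta n$ stages are not good, and $S\ge n/(2R)$. For large $m$, there are thus at least

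$$S-h-h\theta n\ge n/(8R)$$

strings of $h$ consecutive good stages, with left endpoints at least $1/(2N)$ apart.

A good stage has length within $(R+1/\theta)\epsilon/n$ of $r_s/n$. Along each string, the partial sums of the $r_s$ contain a $k$-term progression of some difference $t\le hR$. The corresponding cuts satisfy (4), and the string has length at most $4hR/N$. Lemma 1 applies with $\Lambda$ depending only on $k$ and $R$. ∎

## Appendix B: Upper Bound in Theorem 1

By (3), it suffices to find shifts for which Algorithm 1 succeeds in every environment.

*1) Admissible Cuts:* The cuts created in a round are congruent modulo $P$ to $s_w+a_d+jd$, for $0\le j<k$. They lie in $[wP,(w+1)P+kd)$, and hence in $\mathcal C_w$. Since $d\ge3P$ and $|\zeta_i|<P/2$, every filler has length between $P$ and $d$.

*2) Choice of Shifts:* Fix an integer start $x\in[0,T)$ and a capacity $d$, and run rounds indefinitely. Each round advances by at least $P$, so it reads a shift that no earlier round has read. Hence $\zeta_1,\zeta_2,\dots$ are independent and uniform on $\{-m,\dots,m\}$. For $1\le u\le m$, put

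$$Y_{r,u}=\#\{i\le r:\zeta_i\ge u\}-\#\{i\le r:\zeta_i\le-u\}.$$

Hoeffding's inequality gives $\Pr(|Y_{r,u}|>4\sqrt{r\ln N})\le2N^{-8}$. There are at most $576N^5$ tuples $(x,d,r,u)$ with $r\le2N$. We can therefore fix shifts for which none of these events occurs.

In Line 3 we have $r\le2g$. Consequently $|Y_{r,u}|\le t$ for all $u$, in every class of every environment.

*3) Packing the Fillers:* Consider a class with $r\ge1$. List its positive $\zeta_i$ as $p_1\ge p_2\ge\cdots$, and the absolute values of its negative $\zeta_i$ as $p'_1\ge p'_2\ge\cdots$.

For $i>t$, the bound $Y_{r,p_i}\le t$ shows that $p'_{i-t}$ exists and is at least $p_i$. Pair these two fillers, whose total length is at most $d$. Pair the remaining fillers with $\zeta_i\le0$ arbitrarily. At most $t+1$ fillers stay alone, so the number of GPUs used is at most

$$(k-1)r+\frac{r+t+1}{2}\le\Big(k-\frac12\Big)r+t\le g.$$

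The class has $kr\le\frac{2k}{2k-1}g\le\sigma g$ stages. The plan thus respects both the capacities and the stage budget.

*4) Covering the Model:* We have $\sum_{i\le r}\zeta_i=\sum_uY_{r,u}\ge-mt\ge-dt$. So each class, even one with $r=0$, advances $x$ by at least

$$d(g-2t-k)\ge dg-720kP\sqrt{g\ln N}.$$

There are $q'\le\min\{q,72m\}$ classes. If all are processed, the Cauchy–Schwarz inequality shows that they advance by at least

$$(1+\epsilon/2)T-720kP\sqrt{q'N\ln N}.$$

Since $\epsilon T/2=3PN/m$, this is at least $T$ when $N/\ln N\ge(240k)^2q'm^2$. That holds for large enough $c_3$. Truncating at $T\in\mathcal C$ increases neither the loads nor the stage count. ∎

## Appendix C: Even Plans

Write $L=\ln m$ and $\ell=\ln L$, with $m$ large, and rescale the model to $[0,N]$. We use Mertens' theorem, the Chebyshev bound that $(x,2x]$ contains $\Omega(x/\ln x)$ primes, and two standard sieve estimates [17], [18].

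- **(S1)** If $f$ is multiplicative and $0\le f\le1$, then $\sum_{u\le x}f(u)=O\big(x\exp(-\sum_{p\le x}(1-f(p))/p)\big)$, with an absolute constant.
- **(S2)** For $x\ge2z\ge4$, there are $\Omega(x/\ln z)$ positive integers up to $x$ with no prime factor at most $z$.

*Lemma 2:* There are $X>0$ and a set $\mathcal D\subset(X,2X]$ of at least $m/L^{o(1)}$ integers, pairwise more than $X/m$ apart, such that for all $N\ge m$,

$$|\{Du:D\in\mathcal D,\ 1\le u\le N\}|\le Nm/L^{1-o(1)}.$$

*Proof:* Put $K=\lceil\exp(\ell^{2/3})\rceil$, $j=\lceil\sqrt\ell\rceil$ and $y=m^{1/(4K)}$. Let $\Pi$ be the set of primes in $(K^2,y]$, and define

$$\lambda=\sum_{p\in\Pi}\frac1p,\quad\tau=\frac K\lambda,\quad\beta=\tau^{-K}e^{(\tau-1)\lambda}=\Big(\frac{e\lambda}K\Big)^Ke^{-\lambda},\quad X=\frac m\beta.$$

Mertens' theorem gives $\lambda=\ell-O(\ell^{2/3})$. It follows that

$$e^\lambda=L^{1-o(1)},\quad K=L^{o(1)},\quad\lambda^j=L^{o(1)},\quad\tau^j\ge L,\quad m\le X\le m^2.$$

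Let $\omega(u)$ count the primes of $\Pi$ dividing $u$. Below, $a$ and $b$ range over squarefree products of primes of $\Pi$, including $1$. Then

$$\tau^{\omega(u)}=\sum_{a\mid u}(\tau-1)^{\omega(a)},\qquad\sum_a\frac{(\tau-1)^{\omega(a)}}a\le e^{(\tau-1)\lambda}=\beta\tau^K.\tag{5}$$

*1) Many Candidates:* Let $\mathcal D_0$ consist of the numbers $ap\in(X,2X]$ with $\omega(a)=K$ and $p$ prime. Here $a\le m^{1/4}$ and $p>y$, so the representation is unique and $\omega(ap)=K$.

Any $K$ primes of $\Pi$ have reciprocal sum at most $1/K$. Choosing the primes of $a$ one at a time and applying Stirling's formula gives

$$\sum_{\omega(a)=K}\frac1a\ge\frac{(\lambda-1/K)^K}{K!}=\Omega\Big(\frac{\beta e^\lambda}{\sqrt K}\Big).$$

By the Chebyshev bound, $|\mathcal D_0|=\Omega(me^\lambda/(L\sqrt K))\ge m/L^{o(1)}$.

*2) Few Close Pairs:* Put $H=X/m=1/\beta$. For $a,b\le m^{1/4}$, consider pairs of integers $D\in(X,2X]$ and $h\in[1,H]$ with $a\mid D$ and $b\mid D+h$. Necessarily $\gcd(a,b)\mid h$, and $h$ determines $D$ modulo $\operatorname{lcm}(a,b)\le X$. So there are at most $2HX/(ab)$ such pairs.

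Apply the identity in (5) to both $D$ and $D+h$. It shows that $\mathcal D_0$ has at most

$$\tau^{-2K}\cdot2HX(\beta\tau^K)^2=2m$$

pairs at distance at most $H$. By Turán's theorem, some subset $\mathcal D$ with no such pair has size at least $|\mathcal D_0|^2/(|\mathcal D_0|+4m)\ge m/L^{o(1)}$. Its spacing also gives $|\mathcal D|\le m$.

*3) Few Products:* By (5), the number of positive integers up to $2XN$ with $\omega\ge K+j$ is at most $2XN\beta\tau^{-j}\le2Nm/L$.

In every other product $Du$, fewer than $j$ primes of $\Pi$ divide $u$ without dividing $D$. Denote this count by $\omega_D(u)$, and apply (S1) to $f(u)=\lambda^{-\omega_D(u)}$. Since $N\ge y$,

$$\sum_{p\le N}\frac{1-f(p)}p\ge\Big(1-\frac1\lambda\Big)\Big(\lambda-\frac1K\Big)\ge\lambda-2.$$

So each $D$ has $O(N\lambda^je^{-\lambda})=N/L^{1-o(1)}$ such multipliers $u$. Summing over the at most $m$ elements of $\mathcal D$ completes the proof. ∎

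*Proof of Theorem 2, Part 2:* Divide $[0,3/2)$ into $6m$ cells of length $1/(4m)$. For each cell we will choose a *step* $\delta\ge1$ with $\ln\delta$ in that cell. The cuts are $0$, $N$ and all multiples of the steps in between.

For $n\in[N/2,N]$, the interval from $\ln(N/n)$ to $\ln((1+\epsilon)N/n)$ lies in $[0,3/2)$ and has length at least $1/(2m)$. It therefore contains a cell. The multiples of that cell's step give a balanced even plan with at most $n$ stages.

To choose the steps, draw $\xi$ uniformly from $[-1,2]$ and consider the candidates $e^\xi D/X$, for $D\in\mathcal D$. Their logarithms are more than $1/(2m)$ apart, so a given cell is hit with probability $|\mathcal D|/(12m)$.

Take $J=\lceil12m\ell/|\mathcal D|\rceil=L^{o(1)}$ independent draws. Each cell is missed with probability at most $e^{-\ell}=1/L$, so some outcome misses at most $6m/L$ cells. Use a candidate in each cell that is hit, and an arbitrary step in each other cell. By Lemma 2, the number of cuts is at most

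$$JNm/L^{1-o(1)}+6Nm/L+2=Nm/L^{1-o(1)}.\qquad∎$$

*Proof of Theorem 2, Part 3:* For $n\in[2N/3,N]$, let $\delta_n$ be the common stage length of a balanced even plan. Balance gives

$$\delta_n\le(1+\epsilon)N/n,\qquad N\le(n-1)\delta_n+(1+\epsilon)N/n.$$

Hence $|\delta_n-N/n|\le3\epsilon/2$. The values $N/n$ are $O(\epsilon)$-dense in $[1,3/2]$, so we can select $m'=\Theta(m)$ distinct steps, all in $[0.9,1.6]$. Each plan has at least $n/(1+\epsilon)>N/2+1$ stages. Thus $u\delta$ is a cut for every selected step $\delta$ and every integer $1\le u\le N/2$.

Put $z=m\ln m$, and let $U$ be the set of such $u$ with no prime factor at most $z$. By (S2), $|U|=\Omega(N/L)$.

Suppose that $u\delta=u'\delta'$ for distinct selected steps and $u,u'\in U$. Then $\delta/\delta'$ is rational and not an integer. Its reduced denominator divides $u$, so it exceeds $z$. It follows that $|\delta U\cap\delta'U|\le N/z$. The Cauchy–Schwarz inequality now gives

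$$|\mathcal C|\ge\frac{(m'|U|)^2}{m'|U|+m'^2N/z}=\Omega(Nm/L).\qquad∎$$
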